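\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Coupling Bounds for Multiple Window\\ Moving Horizon Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discarding old constraints in moving horizon estimation is justified when remote states are weakly coupled. For Multiple Window Moving Horizon Estimation (MW-MHE), the coupling is known to vanish across a single unconstrained interval of growing length. We bound it for the constrained estimator itself, across any number of windows. The setting is a linear descriptor system with polyhedral constraints, positive definite weights and the usual column rank condition. The coupling is at most the product of the largest canonical correlations of the unconstrained smoothing error over the intervals on which the constraints are inactive. This bound is global, has constant one and needs no constraint qualification. If the constraints may vary from stage to stage, it is attained up to an explicit factor per window, for every system and every arrangement of windows. For detectable systems and a fixed number of long windows, we find the asymptotically exact worst case. For detectable systems with a feasible true trajectory, we also obtain robust stability with a noise gain of order $\sqrt{\ell+1}$, where $\ell$ bounds the runs of active stages, and this order is optimal. When the true trajectory has a margin in the constraints linking successive states, we obtain an error bound independent of $\ell$ and a horizon selection rule that certifies the distance to the full information estimate.
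\end{abstract}

\section{Introduction}

Physical limits on states and disturbances carry information that a Kalman filter cannot use. The full information estimator (FIE) imposes them at every past time, at a cost that keeps growing. Moving horizon estimation (MHE) imposes them on a recent window and summarizes the past by an arrival cost \cite{RRL,Chu}. Its accuracy depends on how strongly the discarded constraints would have influenced the current estimate.

Al-Matouq and Vincent \cite{AV} introduced MW-MHE for descriptor systems. It keeps a short sliding window together with earlier windows in which constraints were active, and eliminates the states in the gaps between them. Their analysis has two main conclusions. First, the estimator is an asymptotically stable observer when there is no noise. Second, the matrix coupling the two ends of an unconstrained gap tends to zero as the length and starting time of the gap grow. A window is then discarded after a fixed lag. This coupling theorem concerns the unconstrained smoother. It does not cover a discarded window that is separated from the present by further active windows.

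Coupling in constrained problems has since been studied as decay of sensitivity. Xu and Anitescu \cite{XA} prove exponential decay for problems with input bounds when the inactive inputs control the system uniformly. Shin, Anitescu and Zavala \cite{SAZ,SZ} prove local exponential decay for nonlinear programs, including MHE, under uniform second order conditions and uniform linear independence of the active constraints. Lin et al.\ \cite[Appendix I]{Lin} show by example that constraints can destroy exponential decay. Schiller, Gr\"une and M\"uller \cite{SGM} compare MHE with an infinite horizon estimator, taking a turnpike property as a hypothesis.

Stability theory has also advanced. Least squares MHE is robustly stable with gain bounds that grow with the horizon \cite{Mul}. This growth is avoided by assuming incremental stabilizability \cite{AR}, or by discounting the cost \cite{KM,Lyap}, which changes the estimator. These results cover nonlinear systems. For the unconstrained Kalman filter, nominal stability without stabilizability was recently characterized in \cite{RQM}.

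Here we determine how much coupling can survive arbitrary polyhedral constraints. Let $\sigma_0,\dots,\sigma_m$ be the largest canonical correlations of the unconstrained smoothing error between the ends of successive gaps. Theorem~\ref{product} bounds the coupling of the constrained estimator by $\sigma_0\cdots\sigma_m$, with no regularity or controllability condition on the constraints. Theorem~\ref{sharp} gives a lower bound of the same form for the worst stage dependent constraints. For a detectable system, as the $m\ge1$ windows become long, this worst case is asymptotic to
\begin{equation}\label{limit}
\frac{\sigma_0\sigma_m}{2}\prod_{p=1}^{m-1}\frac{\sigma_p}{1+\sqrt{1-\sigma_p^2}} .
\end{equation}
There is no decay in the window lengths. A horizon rule valid for all constraints must therefore take account of inactive stages, and cannot use elapsed time alone. The same argument extends the stability theorem of \cite{AV} to bounded noise and supplies such a rule, under the feasibility and margin conditions stated in Section~4. To our knowledge the product bound and its converse are new.

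The proofs split the difference of two estimates into a forward and a backward wave and show that constraints can only absorb power. This device is borrowed from passivity theory \cite{AS}, and scattering descriptions of unconstrained least squares estimation go back to \cite{LKF}. Monotone indefinite forms for Hamiltonian recursions appear in \cite{Woj}, and the related contraction property of the Kalman filter in \cite{Bou}. Our flux also resembles the $Q$-function of \cite{AR}, in that it decreases along the estimated trajectory.

Section~2 states the problem and assumptions. Section~3 contains the coupling theorems, which are the main results. Section~4 treats robust stability and horizon selection, and Section~5 gives two examples. The longer proofs are in the appendices.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\|z\|_P^2=z^\top P^{-1}z$. \emph{Stage} $k$ refers to the pair $(x_k,x_{k+1})$, and the interval $[i,j]$ consists of the stages $i,\dots,j-1$. Constants $c,c_1,c_2>0$ and $\lambda\in(0,1)$ depend only on the matrices $E,A,H,Q,R,P_0$ introduced below. The values of $c$ and $\lambda$ may change between occurrences.

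\section{The Estimation Problem for Descriptor Systems}

For $k=0,\dots,T-1$, consider
\begin{align}
Ex_{k+1}&=Ax_k+Bu_k+w_k,\qquad y_{k+1}=Hx_{k+1}+v_k,\label{model}\\
E_{c,k}x_{k+1}&\le A_{c,k}x_k+d_{c,k},\label{ineq}
\end{align}
where $x_k\in\mathbb R^n$ and $E,A$ may be rectangular. A row of \eqref{ineq} is \emph{dynamic} if its row of $A_{c,k}$ is nonzero. Polyhedral constraints $x_{k+1}\in\mathbb X$, $v_k\in\mathbb V$ and $w_k\in\mathbb W$ all have the form \eqref{ineq}. Only the last of these can produce dynamic rows.

\subsection{Main Assumptions}
\begin{enumerate}
\item[(A1)] The weights $P_0,Q,R$ are positive definite and $[E^\top\ H^\top]^\top$ has full column rank.
\item[(A2)] The system is detectable: $\begin{bmatrix}E-\zeta A\\ H\end{bmatrix}$ has full column rank for all complex $|\zeta|\le1$.
\end{enumerate}
Both are taken from \cite{AV}. We assume (A1) throughout and (A2) only where stated. The row rank, index and stabilizability conditions of \cite{AV} are not used.

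\subsection{Full Information and Multiple Window Estimators}

\begin{defn}[Multiple window estimate]
Given a set $\mathcal I\subseteq\{0,\dots,T-1\}$ of \emph{retained} stages, the estimate $\hat x=(\hat x_0,\dots,\hat x_T)$ minimizes
\begin{equation}\label{cost}
J_T(x)=\|x_0-\bar x_0\|_{P_0}^2+\sum_{k=0}^{T-1}\Big(\|Ex_{k+1}-Ax_k-Bu_k\|_Q^2+\|y_{k+1}-Hx_{k+1}\|_R^2\Big)
\end{equation}
subject to \eqref{ineq} for $k\in\mathcal I$. A row is \emph{active} if it is retained and holds with equality at $\hat x$.
\end{defn}

We consider only feasible problems. The minimizer is unique by Lemma~\ref{basic} below. Retaining every stage gives the FIE. Retaining the last $N$ stages gives MHE with the unconstrained arrival cost, and retaining a union of windows gives MW-MHE. Our bounds hold for each $\mathcal I$, so it may be chosen from the data by any rule.

\begin{rem}
In \cite{AV}, $x_0$ and the unconstrained states are eliminated before solving. Our results refer to exact elimination, which does not change the estimate. In the notation of \eqref{recur}, it leaves the weight $\Sigma_i-M_{ij}\Sigma_jM_{ij}^\top$ across an unconstrained interval $[i,j]$. The reduced cost displayed in \cite{AV} has $\Gamma_i$ in this position.
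\end{rem}

\section{Coupling Between Remote States}

\subsection{The Coupling Coefficient}

Starting from $P_0$, the descriptor filter and smoother recursions are
\begin{equation}\label{recur}
\begin{aligned}
P_{k+1}&=\big(E^\top(AP_kA^\top+Q)^{-1}E+H^\top R^{-1}H\big)^{-1},\\
\Gamma_k&=(P_k^{-1}+A^\top Q^{-1}A)^{-1},\qquad M_k=\Gamma_kA^\top Q^{-1}E,\\
\Sigma_T&=P_T,\qquad \Sigma_k=\Gamma_k+M_k\Sigma_{k+1}M_k^\top .
\end{aligned}
\end{equation}
For $i\le j$ put $M_{ij}=M_i\cdots M_{j-1}$, with $M_{ii}=I$, and define
\[
C_k=\Sigma_k^{-1/2}M_k\Sigma_{k+1}^{1/2},\qquad
C_{ij}=\Sigma_i^{-1/2}M_{ij}\Sigma_j^{1/2}=C_i\cdots C_{j-1},\qquad
\sigma(i,j)=\|C_{ij}\|.
\]
In the Gaussian interpretation of \eqref{cost}, $\sigma(i,j)$ is the largest canonical correlation between the smoothing errors at times $i$ and $j$. It depends on neither the data nor the constraints. We work in the normalized coordinates $\xi_k=\Sigma_k^{-1/2}x_k$.

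\begin{lem}\label{basic}
The Hessian of $J_T/2$ is positive definite. In normalized coordinates its inverse $K$ has blocks $K_{ij}=C_{ij}$ for $i\le j$, and $\sigma(i,j)<1$ for $i<j$. Under (A2), the matrices $\Sigma_k,\Gamma_k$ and their inverses have norm at most $c$, and $\sigma(i,j)\le\bar\sigma^{\,j-i}$ for some $\bar\sigma\in(0,1)$ independent of $i,j,T$.
\end{lem}
\begin{proof}
See Appendix A.
\end{proof}

Under (A2), $\sigma(i,j)$ is therefore within constant factors of the measure $\|\Gamma_i^{-1}M_{ij}\|$ used in \cite[Section 4.3]{AV}, and the lemma recovers the coupling theorem proved there.

\subsection{Forward and Backward Waves}

Since the constraints are polyhedral, an estimate satisfies $\frac12\nabla_\xi J_T+\sum_kn_k=0$. Here $n_k=(n_k^-,n_k^+)$ occupies blocks $k$ and $k+1$ and is a nonnegative combination of the outward normals of the active rows at stage $k$. If these vectors are not unique, we fix any choice. Note that $n_k^-=0$ when no dynamic row is active.

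Let $\hat x,\hat x'$ solve two problems with the same $T$, system and weights. Put $\delta_k=\Sigma_k^{-1/2}(\hat x_k-\hat x_k')$ and $z_k=(\delta_k,\delta_{k+1})$. Subtracting the optimality conditions gives
\begin{equation}\label{force}
\delta=K\Big(f_0+\sum_{k=0}^{T-1}h_k\Big),
\end{equation}
where $f_0=\Sigma_0^{1/2}P_0^{-1}(\bar x_0-\bar x_0')$ occupies block $0$ and $h_k=(h_k^-,h_k^+)=d_k-n_k+n_k'$. The vector $d_k$ is linear in the differences of $u_k$ and $y_{k+1}$ between the problems.

Call stage $k$ \emph{passive} if $\ip{h_k}{z_k}\le0$. A stage at which the two problems have the same data and retained constraints is passive, because then $d_k=0$ and $\ip{n_k}{z_k}\ge0\ge\ip{n_k'}{z_k}$.

For any $f_0$ and $h_k$, define a forward wave $f_k$ and a backward wave $g_k$ by $g_T=0$ and
\begin{equation}\label{waves}
\begin{aligned}
F_k&=f_k+h_k^-,& f_{k+1}&=C_k^\top F_k+h_k^+,\\
G_k&=g_{k+1}+h_k^+,& g_k&=C_kG_k+h_k^- .
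\end{aligned}
\end{equation}
By Lemma~\ref{basic}, $f_k$ is the contribution to $\delta_k$ in \eqref{force} of $f_0$ and the stages before $k$, and $g_k$ is the contribution of the remaining stages. Hence
\begin{equation}\label{split}
\delta_k=f_k+g_k,\qquad
z_k=\begin{bmatrix}I&C_k\\ C_k^\top&I\end{bmatrix}\begin{bmatrix}F_k\\ G_k\end{bmatrix}.
\end{equation}
Define the \emph{flux} and the \emph{dissipation} by
\[
\Phi_k=|f_k|^2-|g_k|^2,\qquad
\Delta_k=|F_k|^2-|C_k^\top F_k|^2+|G_k|^2-|C_kG_k|^2\ge0 .
\]
The matrix in \eqref{split} is invertible, so $\Delta_k$ is a quadratic form in $z_k$ alone. Also $\Phi_T=|\delta_T|^2$.

\begin{lem}\label{flux}
\begin{enumerate}
\item[(a)] $\Phi_k-\Phi_{k+1}=\Delta_k-2\ip{h_k}{z_k}$.
\item[(b)] Let $i<j$ and $\sigma=\sigma(i,j)$. Minimizing over $\delta_{i+1},\dots,\delta_{j-1}$,
\[
\frac{1-\sigma}{1+\sigma}\big(|\delta_i|^2+|\delta_j|^2\big)\le\min\sum_{k=i}^{j-1}\Delta_k\le\frac{1+\sigma}{1-\sigma}\big(|\delta_i|^2+|\delta_j|^2\big).
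\]
\item[(c)] If all stages $k\ge a$ are passive, then $\Phi_k$ is nonincreasing and $|\delta_k|^2\le\Phi_k$ for $a\le k\le T$.
\end{enumerate}
\end{lem}
\begin{proof}
Substituting \eqref{waves} and \eqref{split} in $\Phi_k=\ip{f_k-g_k}{\delta_k}$ gives
\begin{equation}\label{ends}
\begin{aligned}
\Phi_k&=|F_k|^2-|C_kG_k|^2-2\ip{h_k^-}{\delta_k},\\
\Phi_{k+1}&=|C_k^\top F_k|^2-|G_k|^2+2\ip{h_k^+}{\delta_{k+1}}.
\end{aligned}
\end{equation}
Subtraction proves (a). Parts (b) and (c) are proved in Appendix A.
\end{proof}

\subsection{Coupling Across Multiple Windows}

An interval $[i,j]$ with $i<j$ is a \emph{gap} for $\hat x,\hat x'$ if neither estimate has an active row at stages $i,\dots,j-2$ or an active dynamic row at stage $j-1$. An interval retained by neither problem is always a gap.

\begin{thm}\label{product}
Suppose that two problems have the same inputs, measurements and retained constraints at all stages $k\ge a$. Their priors, and their data and constraints before stage $a$, may differ arbitrarily. Let $a\le t\le T$, and let $[i_p,j_p]\subseteq[a,t]$ be gaps, no two of which share a stage. Then
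\begin{equation}\label{main}
\|\hat x_t-\hat x_t'\|_{\Sigma_t}\le|f_a|\prod_p\sigma(i_p,j_p).
\end{equation}
Under (A2), the left side is in particular at most $\bar\sigma^{\,\nu}|f_a|$, where $\nu$ counts the stages in $[a,t]$ at which neither estimate has an active dynamic row.
\end{thm}
\begin{proof}
All stages from $a$ on are passive. On a gap $[i,j]$ all $h_k^\pm$ vanish except possibly $h_{j-1}^+$, and passivity gives $\ip{h_{j-1}^+}{\delta_j}\le0$. Put $\sigma=\sigma(i,j)$ and $G=G_{j-1}$. Then $g_i=C_{ij}G$, so $|g_i|\le|G|$. By \eqref{ends},
\[
\Phi_j\le|C_{ij}^\top f_i|^2-|G|^2\le\sigma^2\big(|f_i|^2-|g_i|^2\big)=\sigma^2\Phi_i .
\]
By Lemma~\ref{flux}(c), the flux does not increase outside the gaps and $|\delta_t|^2\le\Phi_t$. Finally, $\Phi_a\le|f_a|^2$.
\end{proof}

\begin{rem}
Suppose the second problem is obtained by discarding all windows before $a$. Then $f_0=0$ and $h_k=-n_k$ for $k<a$, so \eqref{waves} gives $f_a$ from the multipliers of the first problem. Taking the unretained intervals as gaps, we can evaluate the right side of \eqref{main} before solving the reduced problem.
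\end{rem}

Without constraints, the largest value of $|\delta_T|/|f_0|$ under a change of prior is $\|C_0\cdots C_{T-1}\|$. The bound \eqref{main} omits the factors inside the windows and takes the norm of each remaining block separately. The next theorem shows that both losses are necessary.

Fix $m\ge1$ and times $0=i_0\le j_0<i_1<j_1<\dots<i_m\le j_m=T$. Retain exactly the stages of the windows $[j_{p-1},i_p]$, $p=1,\dots,m$. The \emph{worst case coupling} of this arrangement is
\[
\mathcal C=\sup\frac{\|\hat x_T-\hat x_T'\|_{\Sigma_T}}{|f_0|}.
\]
The supremum is over all constraints \eqref{ineq} and data, common to the two problems, and all priors $\bar x_0\ne\bar x_0'$. Put $\sigma_p=\sigma(i_p,j_p)$, which is $1$ if $i_p=j_p$. For $\kappa\ge0$ define
\begin{gather*}
q_\kappa(\sigma)=1+\sigma^2+\kappa(1-\sigma^2),\qquad
r_\kappa(\sigma)=\frac{2\sigma}{q_\kappa(\sigma)+\sqrt{q_\kappa(\sigma)^2-4\sigma^2}},\\
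\Lambda(\kappa)=\frac{\sigma_0\sigma_m}{1+\kappa}\prod_{p=1}^{m-1}r_\kappa(\sigma_p).
\end{gather*}
Then $\Lambda(0)=\sigma_0\cdots\sigma_m$, and $\Lambda(1)$ is the expression \eqref{limit}.

\begin{thm}\label{sharp}
Let $\omega=\max_p\sigma(j_{p-1},i_p)<1$. For every system satisfying (A1) and every such arrangement,
\begin{equation}\label{twosided}
\Big(\frac{1-\omega}{2}\Big)^m\prod_{p=0}^m\sigma_p
\le\Lambda\Big(\frac{1+\omega}{1-\omega}\Big)
\le\mathcal C
\le\Lambda\Big(\frac{1-\omega}{1+\omega}\Big)
\le\prod_{p=0}^m\sigma_p .
\end{equation}
One inequality per retained stage suffices for the lower bounds. Under (A2) and for fixed $m$, we have $\mathcal C=(1+o(1))\Lambda(1)$ as the length of the shortest window tends to infinity, uniformly in the gap lengths.
\end{thm}
\begin{proof}
See Appendix B.
\end{proof}

For instance, one window covering the whole horizon has $|\mathcal C-\frac12|\le\frac12\sigma(0,T)$. Under (A2), the unconstrained coupling tends to $0$ as $T$ grows, while the worst constrained coupling tends to $1/2$.

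\section{Multiple Window Moving Horizon Estimation}

Let $x'$ be a trajectory satisfying \eqref{ineq} at stage $k$. Its \emph{slack} $s_k\in[0,\infty]$ is the supremum of all $s$ such that $(x_k'+\eta,x_{k+1}')$ satisfies \eqref{ineq} whenever $\|\eta\|_{\Sigma_k}\le s$. Only dynamic rows limit the slack. If $z_k$ is formed from $\hat x-x'$, testing the normal vector $n_k$ against these feasible points gives
\begin{equation}\label{slack}
\ip{n_k}{z_k}\ge s_k|n_k^-| .
\end{equation}
When $s_k=\infty$ we have $n_k^-=0$, and the product is read as zero.

\subsection{Robust Stability}

Let $x^*$ be the true trajectory of \eqref{model}. Put
\[
e_0=|\bar x_0-x_0^*|,\qquad e_T=|\hat x_T-x_T^*|,\qquad \epsilon_k=\big(|w_k|^2+|v_k|^2\big)^{1/2},\qquad D=\max_k\epsilon_k .
\]

\begin{thm}\label{robust}
Assume (A2) and that $x^*$ satisfies \eqref{ineq}. The following hold for all $T\ge1$ and all $\mathcal I$.
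\begin{enumerate}
\item[(a)] Let $\nu(k)$ count the stages in $[k,T]$ at which $\hat x$ has no active dynamic row. Then
\[
e_T^2\le c\lambda^{2\nu(0)}e_0^2+c\sum_{k=0}^{T-1}\lambda^{2\nu(k+1)}\epsilon_k^2 .
\]
If at most $\ell$ consecutive stages have an active dynamic row, then
\begin{equation}\label{gaina}
e_T\le c\lambda^{T/(\ell+1)}e_0+cD\sqrt{\ell+1}.
\end{equation}
\item[(b)] If $x^*$ has slack at least $s>0$ at every retained stage, then, whatever rows are active,
\begin{equation}\label{gainb}
e_T\le c\lambda^{T/(1+(e_0/s)^{2/3})}e_0+cD\sqrt{1+D/s}.
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix C.
\end{proof}

For MHE with horizon $N$ we may take $\ell=N$. With $D=0$, \eqref{gaina} then gives the stability theorem of \cite{AV} with an exponential rate. For MW-MHE with windows of length at most $\ell$, the bound is independent of the number of windows and of the time they span. For constraints given by $\mathbb X,\mathbb V,\mathbb W$, part (b) asks only that $w_k$ keep a fixed distance from the boundary of $\mathbb W$, and it covers the FIE. Section~5 shows that the orders of both noise terms are optimal.

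\subsection{Horizon Length Selection}

The active rows of the FIE are not known on line, so we cannot identify the gaps needed to compare with it by \eqref{main}. The following recursion uses only the slack of the computed estimate.

\begin{thm}\label{horizon}
Let $\hat x$ be the full information estimate and $\hat x'$ a multiple window estimate for the same prior and data. Suppose that $\hat x'$ satisfies \eqref{ineq} at every stage $k\ge a$, with slack $s_k$, where $a<T$. Choose $\beta_a\ge|f_a|$ and set
\begin{equation}\label{rule}
\beta_{k+1}=\max\big\{\|C_k\|\beta_k,\ \beta_k-s_k/2\big\},\qquad k=a,\dots,T-1 .
\end{equation}
Then $\|\hat x_T-\hat x_T'\|_{\Sigma_T}\le\beta_T$. If (A2) holds and $x^*$ satisfies \eqref{ineq} with slack at least $s>0$ at every stage, an admissible choice for all $a$ and $T$ is
\begin{equation}\label{start}
\beta_a=c\big(\sqrt\Psi+\Psi/s\big),\qquad \Psi=e_0^2+D^2(1+D/s).
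\end{equation}
\end{thm}
\begin{proof}
See Appendix D.
\end{proof}

Given bounds on $e_0$, $D$ and $s$, a tolerance $U$ can be enforced as follows. Solve the multiple window problem and recover the eliminated states. Retain any violated stage $k\ge a$ and solve again, until none remains. If $\beta_T\le U$, the estimate is within $U$ of the FIE in the norm $\|\cdot\|_{\Sigma_T}$. Otherwise decrease $a$. The procedure ends at the latest at $a=0$, where $\beta_0=0$ is admissible.

\begin{rem}
Assume (A2), and suppose that $\nu$ stages from $a$ on have $s_k\ge s'>0$. At each of them, $\beta_k$ either contracts by $\bar\sigma$ or falls by at least $s'/2$. The latter happens at most $2\beta_a/s'$ times, so $\beta_T\le\beta_a\bar\sigma^{\,\nu-2\beta_a/s'}$. For fixed $\beta_a$ and $s'$, it thus suffices that the horizon contain $O(\log(1/U))$ such stages, in any positions. We have not optimized the constant in \eqref{start}.
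\end{rem}

\section{Examples}

Take the scalar system $E=B=H=1$, $A=0$, with $P_0=1$ and $Q=R=2$. Up to a constant,
\[
J_T(x)=\sum_{k=0}^T(x_k-\tau_k)^2,\qquad \tau_0=\bar x_0,\qquad \tau_{k+1}=(u_k+y_{k+1})/2 .
\]
Here $\Sigma_k=1$ and $M_k=0$, so the coupling measure of \cite{AV} vanishes after one step.

\emph{Coupling through a window.} The absence of decay also occurs with time invariant constraints. Let $T=2N$, and retain at every stage the rows
\[
x_{k+1}\ge x_k/2+1,\qquad x_{k+1}\ge2x_k+1 .
\]
Let $x'$ be the solution of $x'_{k+1}=\max\{x'_k/2,2x'_k\}+1$ with $x'_{N-1}=-1$. Only the first row is active for $k<N$, and only the second for $k\ge N$. Choose $\tau$ to be $x'$ plus the sum of the outward normals of the active rows. Then $x'$ is the estimate and all active rows have positive multipliers.

These $2N$ rows are independent. Their null space is spanned by $\theta_k=2^{|k-N|-N}$, with $\theta_0=\theta_T=1$ and $|\theta|^2<8/3$. A small change $\eta$ of $\bar x_0$ therefore changes the estimate by $\eta\theta/|\theta|^2$. The final state moves by more than $3|\eta|/8$, however large $N$ is.

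\emph{Noise gain.} Let $x^*=0$, $\bar x_0=0$, $u_k=w_k=0$ and $v_k=D>0$, so that $\tau_k=D/2$ for $k\ge1$. Let $4\le\ell<T$, $0<s\le D/(8\ell)$ and $\gamma=\sqrt\ell/2$. Retain one window of $\ell$ stages, with
\[
x_{k+1}\ge x_k-s\quad(T-\ell\le k\le T-2),\qquad x_T\ge\gamma(x_{T-1}-s).
\]
The true trajectory has slack $s$ at these stages. The point with $x_k=\tau_k$ for $k<T$ and $x_T=\gamma D/2$ is feasible and costs less than $\ell D^2/16$. A feasible point with $x_T\le\gamma D/8$ has $x_{T-j}\le D/8+js\le D/4$ for $j=1,\dots,\ell$, so it costs at least $\ell D^2/16$. Hence
\[
e_T>\gamma D/8=D\sqrt\ell/16 .
\]
This matches the order in \eqref{gaina}. With $s=D/(8\ell)$ it also matches the order in \eqref{gainb}.

\section{Conclusion}

The coupling between remote states of a constrained linear estimator is bounded by a product with one factor per gap. Each factor is computed from the unconstrained smoother. For stage dependent constraints the bound is attained up to an explicit factor per window. Under detectability the worst case is known asymptotically for a fixed number of long windows, while for short windows it is only bracketed by \eqref{twosided}. Under the conditions of Section~4, the same flux identity gives noise gains of optimal order and a certified horizon rule. The exact worst case for short windows, and extensions to nonlinear dynamics, remain open.

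\appendix

\section{Proofs of Lemmas \ref{basic} and \ref{flux}}

\textbf{Proof of Lemma \ref{basic}.}
Let $x^\top\mathcal Hx$ be the quadratic part of $J_T$. By (A1), all $P_k$ and $\Gamma_k$ are positive definite. Completing the square gives
\[
\|x_k\|_{P_k}^2+\|Ex_{k+1}-Ax_k\|_Q^2+\|Hx_{k+1}\|_R^2
=\|x_k-M_kx_{k+1}\|_{\Gamma_k}^2+\|x_{k+1}\|_{P_{k+1}}^2 .
\]
Summing over $k$ yields the reformulation used in \cite{AV},
\[
x^\top\mathcal Hx=\sum_{k=0}^{T-1}\|x_k-M_kx_{k+1}\|_{\Gamma_k}^2+\|x_T\|_{P_T}^2 .
\]
Thus $\mathcal H$ is positive definite. Its inverse is the covariance of the Gaussian chain $X_k=M_kX_{k+1}+W_k$, where $X_T$ and the $W_k$ are independent with covariances $P_T$ and $\Gamma_k$. The $(i,j)$ block is $M_{ij}\Sigma_j$ for $i\le j$, which becomes $C_{ij}$ after normalization. For $i<j$, the principal submatrix of $K$ on blocks $i,j$ has extreme eigenvalues $1\pm\sigma(i,j)$. Hence $\sigma(i,j)<1$.

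Now assume (A2), and let $\Pi(\zeta)$ be the matrix appearing there. The greatest common divisor $\pi(\zeta)$ of its $n\times n$ minors has no zero in the closed unit disk. By B\'ezout's identity and the adjugate formula, there is a polynomial matrix $V$ with $V\Pi=\pi I$. The Taylor coefficients of $V/\pi$ are absolutely summable.

The first $T+1$ coefficients of $\Pi(\zeta)\sum_kx_k\zeta^k$ are $\rho_0=(Ex_0,Hx_0)$ and $\rho_k=(Ex_k-Ax_{k-1},Hx_k)$, $1\le k\le T$. Causal convolution with the coefficients of $V/\pi$ recovers $x_0,\dots,x_T$ from them. Young's inequality gives
\[
|x|^2\le c\sum_{k=0}^T|\rho_k|^2\le c\,x^\top\mathcal Hx .
\]
The bound $\mathcal H\preceq cI$ is immediate from \eqref{cost}. So the spectrum of $\mathcal H^{-1}$ lies in an interval $[\mu_1,\mu_2]$, with $0<\mu_1<\mu_2$ independent of $T$. The same holds for its principal submatrices and their Schur complements, among them $\Sigma_k$ and $\Gamma_k$. Normalizing the submatrix on blocks $k,k+1$ gives $1-\|C_k\|\ge\mu_1/\mu_2$. Take $\bar\sigma=1-\mu_1/\mu_2$. \qed

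\medskip\noindent\textbf{Proof of Lemma \ref{flux}(b),(c).}
Let $K_{i:j}$ and $\delta_{i:j}$ be the restrictions to blocks $i,\dots,j$. The chain representation above gives
\[
\|\delta_{i:j}\|_{K_{i:j}}^2=\sum_{k=i}^{j-1}\|\delta_k-C_k\delta_{k+1}\|_{I-C_kC_k^\top}^2+|\delta_j|^2 .
\]
It follows that $2\|\delta_{i:j}\|_{K_{i:j}}^2-|\delta_i|^2-|\delta_j|^2$ is additive over the stages of $[i,j]$. For a single stage, \eqref{split} shows that it equals
\[
2\big(|F_k|^2+|G_k|^2+2F_k^\top C_kG_k\big)-|F_k+C_kG_k|^2-|C_k^\top F_k+G_k|^2=\Delta_k .
\]
Therefore
\begin{equation}\label{energy}
\sum_{k=i}^{j-1}\Delta_k=2\|\delta_{i:j}\|_{K_{i:j}}^2-|\delta_i|^2-|\delta_j|^2 .
\end{equation}
Minimizing $\|\delta_{i:j}\|_{K_{i:j}}^2$ over some blocks replaces $K_{i:j}$ by its principal submatrix on the other blocks. On blocks $i,j$ this submatrix has spectrum in $[1-\sigma,1+\sigma]$, which proves (b).

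On block $i$ alone the submatrix is $I$, so $\|\delta_{i:j}\|_{K_{i:j}}^2\ge|\delta_i|^2$. Under the hypothesis of (c), part (a) gives $\Phi_k-\Phi_{k+1}\ge\Delta_k\ge0$ for $k\ge a$. For $i\ge a$, \eqref{energy} then gives $\Phi_i\ge|\delta_T|^2+\sum_{k=i}^{T-1}\Delta_k\ge|\delta_i|^2$. \qed

\section{Proof of Theorem \ref{sharp}}

For $\kappa\ge0$ define
\[
\Phi_p^{\rm in}=\Phi_{i_p}+\kappa|\delta_{i_p}|^2,\qquad
\Phi_p^{\rm out}=\Phi_{j_p}-\kappa|\delta_{j_p}|^2 .
\]
On an unretained interval $[i,j]=[i_p,j_p]$ all $h_k$ vanish, so $f_j=C_{ij}^\top f_i$ and $g_i=C_{ij}g_j$. We first find the exact transmission of each such interval.

\emph{First interval.} Put $\varphi=f_{j_0}=C_{0j_0}^\top f_0$. Then $\Phi_0^{\rm out}=|\varphi|^2-|g_{j_0}|^2-\kappa|\varphi+g_{j_0}|^2$. This is largest at $g_{j_0}=-\kappa\varphi/(1+\kappa)$, where it equals $|\varphi|^2/(1+\kappa)$. Hence
\begin{equation}\label{first}
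\Phi_0^{\rm out}\le\frac{\sigma_0^2}{1+\kappa}|f_0|^2 .
\end{equation}
Equality holds for this $g_{j_0}$ when $f_0$ is a leading left singular vector of $C_{0j_0}$.

\emph{Last interval.} Here the backward wave is zero, so $\Phi_m^{\rm in}=(1+\kappa)|f_{i_m}|^2$ and
\begin{equation}\label{last}
|\delta_T|^2\le\frac{\sigma_m^2}{1+\kappa}\Phi_m^{\rm in}.
\end{equation}
Equality holds when $f_{i_m}$ is a multiple of a leading left singular vector of $C_{i_mT}$.

\emph{Interior intervals.} Let $0<p<m$ and $r=r_\kappa(\sigma_p)$, so that $rq_\kappa(\sigma_p)=\sigma_p(1+r^2)$. We claim that
\begin{equation}\label{middle}
\Phi_p^{\rm out}\le r^2\Phi_p^{\rm in}.
\end{equation}
Use the left singular vectors of $C_{ij}$ as a basis at time $i$ and the right singular vectors at time $j$. Both sides split into one term per singular value $\theta\le\sigma_p<1$. If $\alpha,\beta$ are the corresponding coordinates of $\delta_i,\delta_j$, those of $f_i,g_j$ are $(\alpha-\theta\beta)/(1-\theta^2)$ and $(\beta-\theta\alpha)/(1-\theta^2)$. With $q=q_\kappa(\theta)$, the contributions to $\Phi_p^{\rm in}$ and $\Phi_p^{\rm out}$ are
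\[
\frac{q\alpha^2-2\theta\alpha\beta}{1-\theta^2}
\qquad\text{and}\qquad
\frac{2\theta\alpha\beta-q\beta^2}{1-\theta^2}.
\]
We therefore need $r^2q\alpha^2-2\theta(1+r^2)\alpha\beta+q\beta^2\ge0$, which holds if $\theta/q_\kappa(\theta)\le r/(1+r^2)$. This condition is an equality at $\theta=\sigma_p$. It holds for smaller $\theta$ because $q_\kappa(\theta)/\theta=(1+\kappa)/\theta+(1-\kappa)\theta$ decreases on $(0,1)$. This proves \eqref{middle}.

Equality holds in \eqref{middle} when only the leading coordinates are nonzero and $\beta=r\alpha$. In that case $\Phi_p^{\rm in}=\alpha^2\sqrt{q_\kappa(\sigma_p)^2-4\sigma_p^2}/(1-\sigma_p^2)$, which is positive for $\alpha\ne0$.

\emph{Upper bound.} Take $\kappa=(1-\omega)/(1+\omega)$. Every stage is passive, so Lemma~\ref{flux}(a),(b), applied to each window, gives $\Phi_p^{\rm in}\le\Phi_{p-1}^{\rm out}$. Chaining these with \eqref{first}, \eqref{middle} and \eqref{last} gives $|\delta_T|\le\Lambda(\kappa)|f_0|$.

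\emph{Lower bound.} We may assume that all $\sigma_p>0$. Take any $\kappa>(1+\omega)/(1-\omega)$. We construct the waves first and the constraints afterwards.

On each unretained interval, choose waves that obey \eqref{waves} with $h_k=0$ and give equality in \eqref{first}, \eqref{middle} or \eqref{last}. Start with $|f_0|=1$, and scale the successive intervals so that $\Phi_p^{\rm in}=\Phi_{p-1}^{\rm out}>0$. Then $g_T=0$, $|\delta_T|=\Lambda(\kappa)$, and $\delta_k\ne0$ at both ends of each window.

For a window $[j,i]=[j_{p-1},i_p]$ we now have $\Phi_j-\Phi_i=\kappa(|\delta_j|^2+|\delta_i|^2)$. By Lemma~\ref{flux}(b), this strictly exceeds the least possible value of $\sum_{k=j}^{i-1}\Delta_k$. By continuity we can choose nonzero $\delta_{j+1},\dots,\delta_{i-1}$ with $\sum_{k=j}^{i-1}\Delta_k\le\Phi_j-\Phi_i$. For $j<k<i$ set
\[
\Phi_k=\Phi_j-\sum_{l=j}^{k-1}\Delta_l,\qquad
f_k=\frac12\Big(1+\frac{\Phi_k}{|\delta_k|^2}\Big)\delta_k,\qquad g_k=\delta_k-f_k .
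\]
Then $|f_k|^2-|g_k|^2=\Phi_k$, and $\Phi_k-\Phi_{k+1}\ge\Delta_k$ at every stage of the window. At these stages, solve \eqref{split} for $F_k,G_k$ and put $h_k^-=F_k-f_k$ and $h_k^+=G_k-g_{k+1}$. The recursions \eqref{waves} now hold at all stages, so \eqref{force} holds. Lemma~\ref{flux}(a) gives $\ip{h_k}{z_k}\le0$.

At each retained stage impose the single inequality
\[
\ip{h_k}{(\xi_k,\xi_{k+1})}\ge\ip{h_k}{z_k},
\]
and take all inputs and measurements to be zero. For the prior $\bar x_0'=0$, the point $\xi=0$ is feasible and has zero cost, so it is the estimate. For the prior $\bar x_0=P_0\Sigma_0^{-1/2}f_0$, the point $\xi=\delta$ satisfies every inequality with equality. Moreover, \eqref{force} is its optimality condition with $n_k=-h_k$, so by convexity it is the estimate. Thus $\mathcal C\ge\Lambda(\kappa)$. Now let $\kappa$ decrease to $(1+\omega)/(1-\omega)$.

\emph{Remaining assertions.} The function $\Lambda$ is nonincreasing, which gives the last inequality in \eqref{twosided}. For $\kappa\ge1$ we have $r_\kappa(\sigma)\ge\sigma/q_\kappa(\sigma)\ge\sigma/(1+\kappa)$, which gives the first.

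Under (A2), $\omega$ tends to zero as the shortest window grows, and $\sigma_p\le\bar\sigma$ for $0<p<m$. The value $\Lambda(\kappa)$ is $\sigma_0\cdots\sigma_m$ times a positive continuous function of $(\kappa,\sigma_1,\dots,\sigma_{m-1})$ on the compact set $[\frac12,2]\times[0,\bar\sigma]^{m-1}$. Both arguments of $\Lambda$ in \eqref{twosided} tend to $1$, so the asymptotic formula follows. \qed

\section{Proof of Theorem \ref{robust}}

Put $\delta_k=\Sigma_k^{-1/2}(\hat x_k-x_k^*)$. Subtracting $\frac12\nabla_\xi J_T(x^*)$ from the optimality condition gives \eqref{force}, with $f_0=\Sigma_0^{1/2}P_0^{-1}(\bar x_0-x_0^*)$, $h_k=d_k-n_k$ and
\[
d_k=\Big(\Sigma_k^{1/2}A^\top Q^{-1}w_k,\ \Sigma_{k+1}^{1/2}\big(H^\top R^{-1}v_k-E^\top Q^{-1}w_k\big)\Big).
\]
Lemma~\ref{basic} gives $|f_0|\le ce_0$, $|d_k|\le c\epsilon_k$ and $e_T^2\le c\Phi_T$. It also gives $|F_k|^2+|G_k|^2+|z_k|^2\le c\Delta_k$, whence $2|d_k||z_k|\le\frac12\Delta_k+c\epsilon_k^2$.

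Let $s_k$ be the slack of $x^*$. By Lemma~\ref{flux}(a) and \eqref{slack}, for a suitable $c_1$,
\[
Y_k:=\Phi_k-\Phi_{k+1}+c_1\epsilon_k^2\ge\tfrac12\Delta_k+2s_k|n_k^-|+\epsilon_k^2\ge0 .
\]
Thus $|F_k|,|G_k|,|z_k|,|d_k|\le c\sqrt{Y_k}$, and $|n_k^-|\le Y_k/(2s_k)$ if $s_k>0$. Inserting these bounds in \eqref{ends} and in $f_k=F_k-h_k^-$ gives, for some $c_2>1$,
\begin{equation}\label{step}
|\Phi_k|\le c_2\big(Y_k+Y_k^{3/2}/s_k\big),\qquad
|f_k|\le c_2\big(\sqrt{Y_k}+Y_k/s_k\big).
\end{equation}
If $n_k^-=0$, these hold without the terms containing $s_k$, even when $s_k=0$.

\emph{Part (a).} At every stage, $Y_k\ge0$ gives $\Phi_{k+1}\le\Phi_k+c_1\epsilon_k^2$. If no dynamic row is active, then $n_k^-=0$, and \eqref{step} gives
\[
\Phi_{k+1}\le\lambda^2\Phi_k+c_1\epsilon_k^2,\qquad \lambda^2=1-1/c_2 .
\]
Iterating from $\Phi_0\le|f_0|^2$ proves the first bound. Under the run length condition, $\nu(0)\ge\lfloor T/(\ell+1)\rfloor$, and $\nu(k)$ takes each value at most $\ell+1$ times. Hence $\sum_k\lambda^{2\nu(k+1)}\le(\ell+1)/(1-\lambda^2)$, which proves \eqref{gaina}.

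\emph{Part (b).} Replace $\epsilon_k$ by $D$ in the definition of $Y_k$. This only increases $Y_k$. Since $n_k=0$ at unretained stages, \eqref{step} holds at every stage with $s$ in place of $s_k$. Put
\[
\bar\Phi=2c_1c_2D^2\big(1+\sqrt{2c_1}\,D/s\big).
\]
If $k<T$ and $|\Phi_k|>\bar\Phi$, then \eqref{step} forces $Y_k>2c_1D^2$. Using \eqref{step} again,
\begin{equation}\label{drop}
\Phi_k-\Phi_{k+1}\ge\tfrac12Y_k\ge c^{-1}\min\big\{|\Phi_k|,(s|\Phi_k|)^{2/3}\big\}.
\end{equation}
A flux below $-\bar\Phi$ would therefore keep decreasing, contrary to $\Phi_T\ge0$. So $\Phi_k\ge-\bar\Phi$ for all $k$.

The flux decreases whenever it exceeds $\bar\Phi$, and it never increases by more than $c_1D^2$ in one stage. Once it is at most $\bar\Phi+c_1D^2$, it therefore stays so. Before that time $\bar\Phi<\Phi_k\le\Phi_0\le ce_0^2$, and \eqref{drop} gives
\[
\Phi_{k+1}\le\Big(1-\frac{1}{c\,(1+(e_0/s)^{2/3})}\Big)\Phi_k .
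\]
Consequently, for $0\le k\le T$,
\begin{equation}\label{bounded}
-\bar\Phi\le\Phi_k\le c\lambda^{2k/(1+(e_0/s)^{2/3})}e_0^2+\bar\Phi+c_1D^2 .
\end{equation}
The case $k=T$ proves \eqref{gainb}. \qed

\section{Proof of Theorem \ref{horizon}}

Here $h_k=-n_k+n_k'$. At each stage $k\ge a$ both estimates satisfy \eqref{ineq}, so $\ip{n_k}{z_k}\ge0\ge\ip{n_k'}{z_k}$. These stages are passive, and Lemma~\ref{flux}(c) applies.

Suppose that $s_k>0$ and $\Phi_k>0$. Then $\hat x'$ has no active dynamic row at stage $k$, so $h_k^-=-n_k^-$. By \eqref{slack}, $-\ip{h_k}{z_k}\ge s_k|h_k^-|$. Lemma~\ref{flux} and \eqref{ends} now give
\[
\Phi_k-\Phi_{k+1}\ge(1-\|C_k\|^2)|F_k|^2+2s_k|h_k^-|,\qquad
\Phi_k\le|F_k|^2+2|h_k^-|\sqrt{\Phi_k}.
\]
Comparing the right sides term by term, we get $\Phi_k-\Phi_{k+1}\ge\Phi_k\min\{1-\|C_k\|^2,\ s_k/\sqrt{\Phi_k}\}$. That is,
\[
\Phi_{k+1}\le\max\big\{\|C_k\|^2\Phi_k,\ \Phi_k-s_k\sqrt{\Phi_k}\big\}.
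\]
If the second entry is the larger, then $\sqrt{\Phi_k}\ge s_k$ and that entry is at most $(\sqrt{\Phi_k}-s_k/2)^2$. Hence
\[
\sqrt{\Phi_{k+1}}\le\max\big\{\|C_k\|\sqrt{\Phi_k},\ \sqrt{\Phi_k}-s_k/2\big\}.
\]
This also holds when $s_k=0$ or $\Phi_k=0$, since the flux is nonincreasing. The right side is nondecreasing in $\sqrt{\Phi_k}$, and $\sqrt{\Phi_a}\le|f_a|\le\beta_a$. Induction gives $|\delta_T|=\sqrt{\Phi_T}\le\beta_T$.

It remains to justify \eqref{start}. Apply Appendix C to each of the pairs $(\hat x,x^*)$ and $(\hat x',x^*)$. By \eqref{bounded}, each pair has $Y_a\le c\Psi$. By \eqref{step}, its forward wave at time $a$ has norm at most $c(\sqrt\Psi+\Psi/s)$. Since \eqref{waves} is linear, the forward wave of $(\hat x,\hat x')$ is the difference of these two waves. \qed

\end{document}
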